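# Lower bounds for the Newton computation of sum of squares polynomials from data points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Herda compute sum of squares decompositions by minimizing a convex functional $G$ with a rational barrier. Their univariate experiments suggest that the number of Newton iterations is logarithmic in the minimum of the polynomial. We show that this fails on the triangle. For an explicit quadratic polynomial with minimum $\varepsilon$, every continuation method made of damped Newton descent steps needs at least $c\,\varepsilon^{-1/8}$ steps, and the exponent $1/8$ is optimal. The same lower bound holds for Newton descent restarted from the solution of a neighbouring problem. On a segment, for fixed degree and normalized data, we prove the logarithmic count for a small constant damping. We also determine, up to constants, the size of the multiplier and the condition number of the Hessian.

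## 1. Introduction

This work starts from the algorithm of Després and Herda [4], which recovers a sum of squares (SOS) decomposition of a polynomial from its values at prescribed points. The decomposition is read off from the minimizer of a convex functional $G$. The barrier in $G$ is the trace of an inverse, which [4] presents as an advantage over the logarithmic barrier. For a univariate polynomial with small minimum $\alpha$, the observed number of Newton iterations is proportional to $|\log\alpha|$. The multiplier and the condition number grow like unidentified powers of $1/\alpha$ [4, Test case 3]. This regime matters in Scientific Computing, where a nearly vanishing density has to be reconstructed at each time step. We determine how far these observations extend.

In numerical optimization, logarithmic barriers give a logarithmic number of Newton steps [9], including for SOS problems in interpolation form [11]. For inverse barriers, the upper bounds of den Hertog, Roos and Terlaky for linear programs are powers of the inverse accuracy [3]. Generalized self-concordance provides further upper bounds [14]. The closest negative results concern other algorithms. Muramatsu showed that affine scaling can get stuck at the curved boundary of a semidefinite program [8], and our example uses a related mechanism. Lower bounds for logarithmic path following are in [1], and the effects of degeneracy on semidefinite solvers are studied in [7, 13]. Functionals similar to $G$ occur in spectral estimation [2, 5]. We know of no earlier lower bound for Newton's method on $G$.

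We recall the setting. The set $\mathbb K$ is described by weights $g_j$, and the degree $n$ is fixed. The matrix $B$ is block diagonal. Its $j$-th block is $g_j$ times the matrix of products of a basis of polynomials of degree at most $\lfloor (n-\deg g_j)/2\rfloor$. Given unisolvent points $\mathbf x_r$, put
$$L_\lambda(f)=\sum_r\lambda_rf(\mathbf x_r),\qquad M(\lambda)=I+L_\lambda(B),\qquad G(\lambda)=\operatorname{tr}M(\lambda)^{-1}+L_\lambda(p)$$
on $\mathcal D=\{M(\lambda)\succ0\}$. The gradient of $G$ is the vector of values of $p-p[\lambda]$, where $p[\lambda]=\operatorname{tr}(BM^{-2})$ is a weighted SOS. Thus each $\lambda\in\mathcal D$ is the minimizer for the polynomial $p[\lambda]$. We write $p_B=p[0]$.

A *Newton step* is a move
$$\lambda\longmapsto\lambda-\tau\,\nabla^2G(\lambda)^{-1}\nabla G(\lambda)\in\mathcal D,\qquad 0<\tau\le1 .$$
The modified Newton method of [4] adds a nonnegative multiple of $\nabla G\otimes\nabla G$ to the Hessian. By the Sherman–Morrison formula this only reduces $\tau$, so that method is included.

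Let $\varepsilon=\min_{\mathbb K}p$, and let $G_t$ be the functional of $p_t=(1-t)p+tp_B$. The minimizer of $G_1$ is $\lambda=0$. A *continuation with tolerance $\beta$* starts there and uses parameters
$$1=t_0>\dots>t_J=0,\qquad t_{j+1}+\varepsilon\ge(t_j+\varepsilon)/2 .$$
Its stage $j$ consists of Newton steps for $G_{t_j}$ which do not increase $G_{t_j}$. It ends at a point where $\|\nabla G_{t_j}\|\le\beta(t_j+\varepsilon)$.

**Problem 1.1.** For normalized $p$, how many Newton steps are needed as $\min_{\mathbb K}p\to0$?

The main results are the following.

**Theorem 1.2 (Triangle).** Take the triangle $\{x\ge0,\ y\ge0,\ x+y\le1\}$ with $n=2$, the weights and monomial basis of [4], and any fixed unisolvent points. Let
$$p=x^2+\varepsilon(1+y^2).$$
There are $\beta_0,\sigma_0,c>0$ such that the following holds for all small $\varepsilon$.

1. Every continuation with tolerance $\beta\le\beta_0$ uses at least $c\,\varepsilon^{-1/8}$ Newton steps.
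2. Let $\lambda^0$ minimize $G_{\sigma_0\varepsilon}$. Perform any Newton steps for $G_0$ such that each iterate satisfies $G_0(\lambda^k)\le G_0(\lambda^0)$ or $\|\nabla G_0(\lambda^k)\|\le\|\nabla G_0(\lambda^0)\|$. Then $\|\nabla G_0(\lambda^k)\|>\beta_0\varepsilon$ for all $k\le c\,\varepsilon^{-1/8}$.
3. For each $\beta>0$, some continuation with tolerance $\beta$ uses $O(\varepsilon^{-1/8}\log\log(1/\varepsilon))$ Newton steps.

In item 2 the initial polynomial is already within a factor $2$ of $p$ on the whole triangle. The two conditions cover line searches on $G$ and line searches on the residual, as in [4].

On the segment, $\omega$ denotes the arcsine probability measure and $l_r$ the Lagrange polynomials. The sign $\asymp$ denotes two-sided bounds up to constants, in the sense of quadratic forms for matrices.

**Theorem 1.3 (Segment).** Take $\mathbb K=[0,1]$, any $n\ge1$, the Lukács weights, and any bases and points. Let $p>0$ on $\mathbb K$, with $1/R\le\max p\le R$. All constants depend only on these choices and on $R$.

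1. At the minimizer, $M\asymp\int Bp^{-1}d\omega$ and $(\nabla^2G)^{-1}\asymp\big(\int l_rl_sp^{-2}d\omega\big)_{r,s}$. In particular
$$1+\|\lambda\|\asymp\int\frac{d\omega}{p},\qquad \operatorname{cond}\nabla^2G\asymp\int\frac{d\omega}{p^2}.$$
2. There are $\tau_0,e_*,C>0$ with the following property. Suppose $p/2\le p[\lambda^0]\le R$, and put $e_k=\|p[\lambda^k]/p-1\|_\infty$. Steps of size $\tau_k\le\tau_0$ give $e_{k+1}\le(1-\tau_k/2)e_k$. Once $e_k\le e_*$, full steps give $e_{k+1}\le Ce_k^2$. All these steps stay in $\mathcal D$ and do not increase $G$.

**Corollary 1.4.** Fix a nonzero $p$ with $0\le p\le p_B$ and a zero in $[0,1]$. Let $\nu$ be the largest multiplicity of these zeros, counted twice at the endpoints. For $p+\alpha$, as $\alpha\to0$,
$$\|\lambda\|\asymp\alpha^{1/\nu-1},\qquad\operatorname{cond}\nabla^2G\asymp\alpha^{1/\nu-2}.$$
From $\lambda=0$, relative error $\delta$ is reached in $O(\log(1/\alpha)+\log\log(1/\delta))$ Newton steps.

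Test case 3 of [4] has $\nu=2$. Between $\alpha=10^{-5}$ and $10^{-6}$ its plotted values grow by factors $3.17$ and $31.4$, in agreement with the exponents $1/2$ and $3/2$.

Section 2 treats the triangle and Section 3 the segment. Section 4 lists consequences and the cases left open.

## 2. Bivariate polynomials on a triangle (Proof of Theorem 1.2)

Homogenize with a variable $o$. Polynomials of degree at most $2$ become quadratic forms on $\mathbb R^3$, which we identify with symmetric matrices. With $\mu_1=o-x-y$ and $\mu_3=y$, the weights are
$$g_1=x\mu_3,\qquad g_2=\mu_1\mu_3,\qquad g_3=x\mu_1,\qquad g_4=1.$$
The matrix $M$ consists of a $3\times3$ block $N$, which serves as the variable, and three scalars
$$b_j=\kappa_j+\langle N,g_j\rangle,\qquad (\kappa_1,\kappa_2,\kappa_3)=(1,2,2).$$

Let $a_1\ge a_2\ge a_3$ be the eigenvalues of $N$. Let $v_i$ be orthonormal eigenvectors with $x_i:=x(v_i)\ge0$. Matrix entries always refer to this basis. For the polynomial $x^2+\varepsilon q$, the functional $G$ equals, up to an additive constant,
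$$F_q=\Gamma+\varepsilon\langle N,q\rangle,\qquad \Gamma=\Big(a_3+\frac1{a_3}-2\Big)+\sum_{i=1}^2\Big(\frac1{a_i}+(a_i-a_3)x_i^2\Big)+\sum_{j=1}^3\frac1{b_j}.$$
Every term of $\Gamma$ is nonnegative. Put $\eta=\varepsilon^{1/4}$, always assumed small, and
$$\mathcal S_\Lambda=\{\Gamma+\varepsilon\operatorname{tr}N\le\Lambda\eta\}.$$

The idea is that $a_1\asymp\eta^{-3}$, while Newton steps keep $a_2\lesssim\eta^{-2}$. Positivity of $N$ then lets $v_1$ turn by only $O(\sqrt\eta)$ per step. But $v_1$ has to turn by a fixed angle.

### 2.1. Sublevel sets and minimizers

**Lemma 2.1.** On $\mathcal S_\Lambda$, with constants depending on $\Lambda$,
$$a_3=1+o(1),\quad a_1\asymp\eta^{-3},\quad b_1\asymp b_3\asymp\eta^{-1},\quad \eta^{-1}\lesssim a_2,b_2\lesssim\eta^{-3},\quad a_ix_i^2\lesssim\eta\ \ (i=1,2).$$
There is $c_1>0$ such that, if also $a_2\le c_1\eta^{-3}$, then
$$x_1\asymp\eta^2,\qquad \mu_1(v_1)\asymp\mu_3(v_1)\asymp1,\qquad b_2\asymp\eta^{-3}.$$

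*Proof.* Each term of $\Gamma$ is at most $\Lambda\eta$, and $a_1\le\Lambda\eta^{-3}$. Moreover
$$b_1=\sum_{i\le2}a_ix_i\mu_3(v_i)+O(1),\qquad b_3=\sum_{i\le2}a_ix_i\mu_1(v_i)+O(1),\qquad a_ix_i\lesssim\sqrt{\eta a_i}.$$
Hence $\eta^{-1}\lesssim b_1,b_3\lesssim\sqrt{\eta a_1}\lesssim\eta^{-1}$, which gives the first part.

For small $c_1$, the terms with $i=2$ are at most half of $b_1$ and $b_3$. Therefore $a_1x_1\mu_j(v_1)\asymp\eta^{-1}$ for $j=1,3$, while $a_1x_1\lesssim\eta^{-1}$. This gives the estimates on $v_1$. Finally $b_2=a_1g_2(v_1)+O(a_2)$. ∎

Fix a compact set $\mathcal Q$ of quadratic forms which are positive definite on the plane $x=0$. For $q\in\mathcal Q$ we have $q+Cx^2\succeq cI$. Since $\langle N,x^2\rangle\le\Gamma+2$,
$$c(\Gamma+\varepsilon\operatorname{tr}N)-C\varepsilon\le F_q\le C(\Gamma+\varepsilon\operatorname{tr}N).\tag{2.1}$$
So a bound $F_q=O(\eta)$ is equivalent to membership in some $\mathcal S_\Lambda$. Define
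$$s(N)=\frac{y(v_1)}{o(v_1)},\qquad f_q(s)=\sqrt8\left(\frac{q(o=1,x=0,y=s)}{s^2(1-s)^2}\right)^{1/4}\quad(0<s<1).$$

**Lemma 2.2.** Uniformly for $q\in\mathcal Q$, the minimizer of $F_q$ lies in some $\mathcal S_\Lambda$. It satisfies $a_2\lesssim\eta^{-2}$ and $f_q(s(N))\le\min f_q+o(1)$.

*Proof.* Suppose $N\in\mathcal S_\Lambda$ and $a_2\lesssim\eta^{-2}$. Put $o_1=o(v_1)$, $u=a_1x_1o_1$ and $s=s(N)$. By Lemma 2.1, $b_1\sim us$ and $b_3\sim u(1-s)$. Hence
$$F_q\ge a_1x_1^2+\varepsilon a_1o_1^2\,q(1,0,s)+\frac1{us(1-s)}-o(\eta)\ge\eta f_q(s)-o(\eta),$$
by two applications of the arithmetic–geometric mean inequality.

Conversely, given $s$, choose $a_1\asymp\eta^{-3}$ and $x_1\asymp\eta^2$ giving equality in both applications. Take $a_2=\eta^{-2}$, $x_2=0$ and $a_3=1$. This defines a point of $\mathcal D$ with $F_q=\eta f_q(s)+o(\eta)$. By (2.1), the minimizer lies in some $\mathcal S_\Lambda$.

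It remains to bound $a_2$ at the minimizer. There
$$N^{-2}=x^2+\varepsilon q-x\ell-b_2^{-2}g_2,\qquad \ell=b_1^{-2}\mu_3+b_3^{-2}\mu_1.\tag{2.2}$$
On the plane $\ell=0$ one has $g_2\le0$, so $N^{-2}\ge x^2+\varepsilon q\ge c\varepsilon|\cdot|^2$ there. The min–max principle gives $a_2^{-2}\ge c\varepsilon$. ∎

### 2.2. The Newton direction

Let $(\dot N,\dot b_j)$ be the Newton direction for $F_q$. Linearizing the identity $N^{-2}+\sum b_j^{-2}g_j=x^2+\varepsilon q$ gives numbers $\xi_j$ such that
$$\dot N_{ij}=\tfrac12a_i\delta_{ij}-h_{ij}X_{ij},\qquad \dot b_j=\tfrac12b_j-\tfrac12b_j^3\xi_j,\tag{2.3}$$
where
$$X=x^2+\varepsilon q-\sum_j\xi_jg_j,\qquad h_{ij}=\frac{a_i^2a_j^2}{a_i+a_j}\asymp a_ia_j\min(a_i,a_j).$$
The relations $\dot b_j=\langle\dot N,g_j\rangle$ say exactly that $\xi$ minimizes
$$\Phi(\xi)=\sum_{i,j}h_{ij}X_{ij}^2+\tfrac12\sum_jb_j^3\xi_j^2-\sum_j\kappa_j\xi_j .$$

Choose $c_0>0$ such that $q\ge3c_0|\cdot|^2$ on the plane $x=0$, for all $q\in\mathcal Q$.

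**Lemma 2.3.** If $N\in\mathcal S_\Lambda$, $a_2\le A\eta^{-2}$ and $q\in\mathcal Q$, then
$$|X_{33}|\le C,\qquad X_{22}\ge c_0\varepsilon-C|X_{12}|,$$
with $C$ depending on $\Lambda$, $A$ and $\mathcal Q$.

*Proof.* We first bound $\Phi$. Take the trial point with $\xi_2=0$ and with $\xi_1=\xi_3$ chosen so that $X_{11}=0$. By Lemma 2.1, $\xi_1=O(\eta^2)$. Thus $|X_{ij}|\lesssim\bar x_i\bar x_j$, where $\bar x_i=x_i+\eta^2$. We have $a_i\bar x_i^2\lesssim\eta$ for $i\le2$, and $a_3\bar x_3^2\lesssim1$. Since $a_2\eta^2\le A$, all terms of $\Phi$ are bounded at this point.

Consequently, at the true $\xi$,
$$h_{ij}X_{ij}^2\lesssim1,\qquad b_j^3\xi_j^2\lesssim1.\tag{2.4}$$
In particular $X_{33}=O(1)$, and both $X_{11}$ and $\xi_2$ are $O(\eta^{9/2})=o(\varepsilon)$.

Now put $\ell=\xi_1\mu_3+\xi_3\mu_1$ and $\ell_i=\ell(v_i)$. Then
$$X_{ii}=x_i^2-x_i\ell_i+O(\varepsilon),\tag{2.5}$$
and the case $i=1$ gives $\ell_1=O(\eta^2)$.

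Let $\theta=x_2/x_1$. The vector $v_2-\theta v_1$ lies in the plane $x=0$, on which $X=\varepsilon q-\xi_2g_2$. Evaluating $X$ at this vector, and using $X_{11}=o(\varepsilon)$, gives
$$X_{22}\ge2\theta X_{12}+c_0\varepsilon(1+\theta^2).\tag{2.6}$$
It therefore suffices to show that $\theta$ is bounded when $X_{22}<c_0\varepsilon$. Assume this inequality and $\theta\ge1$. Then (2.6) gives $X_{12}<0$, and (2.5) gives $\ell_2\ge x_2-C\eta^2$.

The span of $v_1,v_2$ is close to the plane $x=0$. So there is a form $\ell'=\xi_1'\mu_3+\xi_3'\mu_1$ with $\|\xi'\|\asymp1$, $\ell'(v_1)=0$ and $\ell'(v_2)=1$. Stationarity of $\Phi$ in the direction $\xi'$ reads
$$\tfrac12\sum_{j=1,3}b_j^3\xi_j\xi_j'=\sum_ih_{i2}X_{i2}x_i+\ell'(v_3)\sum_ih_{i3}X_{i3}x_i+O(1).$$
On the right side, (2.4) bounds the terms as follows:

- $h_{12}X_{12}x_1$ is negative;
- $h_{22}X_{22}x_2\le C\varepsilon a_2^3x_2\le C\eta^{-1/2}$;
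- $|h_{32}X_{32}|\lesssim\sqrt{a_2}\lesssim\eta^{-1}$;
- $|h_{i3}X_{i3}|x_i\lesssim\sqrt{a_i}\,x_i\lesssim1$.

On the left side, $(\xi_1,\xi_3)=\ell_2(\xi_1',\xi_3')+O(|\ell_1|)$. Hence that side equals $D\ell_2+O(\eta^{-1})$, with $D\asymp\eta^{-3}$. It follows that $\ell_2\le C\eta^2$. Then $x_2\le C\eta^2$, and $\theta$ is bounded. ∎

**Proposition 2.4.** Let $N^0,N^1,\dots$ lie in $\mathcal S_\Lambda$, with $a_2(N^0)\le A_0\eta^{-2}$. Suppose each is obtained from the previous one by a Newton step for some $F_q$, $q\in\mathcal Q$. The form $q$ may change at each step. Then, with constants depending only on $\Lambda,A_0,\mathcal Q$,
$$|s(N^k)-s(N^0)|\le Ck\sqrt\eta\qquad\text{for }k\le c/\sqrt\eta .$$

*Proof.* Put $A=\max(A_0,c_0^{-1/2})+1$. Consider one step $N'=N+\tau\dot N$ with $u:=\eta^2a_2\le A$, and let $\tilde u=\eta^2N'_{22}$. Since $N'\succ0$,
$$\tau h_{12}|X_{12}|=|N'_{12}|\le\sqrt{N'_{11}N'_{22}}\lesssim\eta^{-5/2}\sqrt{\tilde u}.$$
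By (2.3) and Lemma 2.3,
$$\tilde u\le u+\frac\tau2u(1-c_0u^2)+C\sqrt{\eta\tilde u}.$$
For $\tau\le1$, the first two terms sum to at most $\max(u,c_0^{-1/2})$. Also $N'_{33}=O(1)$.

The min–max principle gives $a_2(N')\le N'_{22}+N'_{33}$, so
$$\eta^2a_2(N')\le\max(u,c_0^{-1/2})+C\sqrt\eta .$$
Thus the bound $u\le A$ persists for $c/\sqrt\eta$ steps. During each of them,
$$a_1(N')\sin^2\angle\big(v_1(N'),v_1\big)\le N'_{22}+N'_{33}\lesssim\eta^{-2}.$$
Since $a_1(N')\asymp\eta^{-3}$, the angle is $O(\sqrt\eta)$. Lemma 2.1 gives $o(v_1)\asymp1$, and the claim follows. ∎

### 2.3. The lower bounds (Theorem 1.2 items 1 and 2)

One computes $p_B=1+x+y-xy$. For $t=\sigma\varepsilon$ with $0\le\sigma\le3$,
$$p_t=x^2+\varepsilon\big(q_\sigma+O(\varepsilon)\big),\qquad q_\sigma=1+y^2+\sigma(p_B-x^2).$$
On $x=0$ the form $q_\sigma$ is $1+y^2+\sigma(1+y)$. Its determinant $1+\sigma-\sigma^2/4$ is positive. Let $\mathcal Q$ be a small compact neighbourhood of these forms.

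The only critical point $s_*$ of $f_{q_0}$ is the root of $s^3+2s-1$. If $s_*$ were also critical for $f_{q_\sigma}$ with $\sigma>0$, then $1+s$ and $1+s^2$ would have the same logarithmic derivative at $s_*$. This means $s_*^2+2s_*-1=0$, which forces $s_*^3=s_*^2$ and is impossible.

Fix $\sigma_0\in(0,1/2]$ so small that $\|\nabla G_0(\lambda)\|\le\sigma_0\varepsilon\|(p_B-p)(\mathbf x_r)_r\|$ implies $p[\lambda]\in x^2+\varepsilon\mathcal Q$. By compactness, the minimizers of $f_{q_\sigma}$ for $\sigma\in[\sigma_0,3]$ stay at distance at least $3\delta>0$ from $s_*$.

Suppose $\|\nabla G_{\sigma\varepsilon}(\lambda)\|\le4\beta_0\varepsilon$. Then $\lambda$ is the exact minimizer of $F_q$ for some $q=q_\sigma+O(\beta_0+\varepsilon)$. For small $\beta_0$, Lemma 2.2 shows that $\lambda$ lies in a fixed $\mathcal S_\Lambda$, that $a_2\lesssim\eta^{-2}$, and that
$$|s-s_*|\le\delta\quad\text{if }\sigma=0,\qquad |s-s_*|\ge2\delta\quad\text{if }\sigma\in[\sigma_0,3].\tag{2.7}$$

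For item 1, consider the first stage with $t_j\le3\varepsilon$. It has $t_j>\varepsilon$, so $|s-s_*|\ge2\delta$ at its end. Every later stage starts in $\mathcal S_\Lambda$ and does not increase its functional. By (2.1), all later iterates lie in a fixed $\mathcal S_{\Lambda'}$. At the end of the last stage, $|s-s_*|\le\delta$. Proposition 2.4 shows that at least $c\eta^{-1/2}=c\,\varepsilon^{-1/8}$ steps were taken.

For item 2, the starting point satisfies $|s-s_*|\ge2\delta$. Iterates meeting the first condition lie in a fixed $\mathcal S_{\Lambda'}$ by (2.1). Those meeting the second do so by Lemma 2.2 and the choice of $\sigma_0$. Proposition 2.4 and (2.7) conclude. ∎

### 2.4. Optimality of the exponent (Theorem 1.2 item 3)

We count steps by the length of the path of minimizers, an idea familiar for self-concordant barriers [10]. Write $U=M^{-1}$ and
$$\|\dot\lambda\|_\lambda^2=\nabla^2G[\dot\lambda,\dot\lambda]=2\|U^{1/2}\dot MU\|_F^2,\qquad W(\lambda)=\sup_{\dot\lambda\ne0}\frac{\|U^{1/2}\dot MU^{1/2}\|^2}{\|\dot\lambda\|^2_\lambda}.$$

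**Lemma 2.5.** If $d=\sqrt{W(\lambda)}\,\|\lambda'-\lambda\|_\lambda$ is below an absolute constant, then $\lambda'\in\mathcal D$. Moreover $\nabla^2G$ and $W$ change by factors $1+O(d)$ between $\lambda$ and $\lambda'$.

*Proof.* With $\Delta=M'-M$ we have $\|U^{1/2}\Delta U^{1/2}\|\le d$. So $U'=(1+O(d))U$ as quadratic forms. Moreover
$$U^{1/2}\dot M(U'-U)=-(U^{1/2}\dot MU^{1/2})(U^{-1/2}U'U^{-1/2})(U^{1/2}\Delta U)$$
has Frobenius norm $O(d)\|\dot\lambda\|_\lambda$. Both claims follow. ∎

Apply the lemma with $\lambda$ a minimizer. Integrating the Hessian along segments shows that a full Newton step from $\lambda'$ decreases $G$ and replaces $d$ by $O(d^2)$.

Let $\lambda_t$ minimize $G_t$. The matrices $U(\lambda_t)$ are bounded, so $\|\nabla G_t\|\lesssim d$ near $\lambda_t$. Hence $O(\log\log(1/\varepsilon))$ steps reach the tolerance. Cut the path into arcs of small length for the metric $W\nabla^2G$, and add $O(\log(1/\varepsilon))$ points to meet the condition on $t_j$. This gives a continuation with
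$$O\big((\mathcal L+\log(1/\varepsilon))\log\log(1/\varepsilon)\big)\ \text{steps},\qquad \mathcal L=\int_0^1\sqrt{W(\lambda_t)}\,\|\partial_t\lambda_t\|_{\lambda_t}\,dt .\tag{2.8}$$

For $t$ bounded away from $0$, the points $\lambda_t$ stay in a compact subset of $\mathcal D$ and contribute $O(1)$. For small $t$, **redefine** $\eta=(t+\varepsilon)^{1/4}$, and use $\eta^4$ in place of $\varepsilon$ in $\mathcal S_\Lambda$. Since $\langle N,p_B\rangle\ge\operatorname{tr}N-5$, the bounds (2.1) still hold. The test matrix of Lemma 2.2 then shows that $\lambda_t\in\mathcal S_\Lambda$ for a fixed $\Lambda$.

**Lemma 2.6.** For small $t$, one has $W(\lambda_t)\lesssim|t-t_*|^{-1/2}$, where $t_*=(2+2\sqrt2)(1-t_*)\varepsilon$.

*Proof.* Put $\gamma=\min(a_2,b_2)$. On the plane $x=0$,
$$p_t=a_3^{-2}\langle v_3,\cdot\rangle^2+O(\gamma^{-2}).$$
This binary form has norm $O(\eta^4)$, so its determinant is $O(\eta^4\gamma^{-2})$. The determinant equals $\varepsilon'(\varepsilon'+t)-t^2/4$ with $\varepsilon'=(1-t)\varepsilon$, and has modulus $\asymp\eta^4|t-t_*|$. Thus $\gamma\lesssim|t-t_*|^{-1/2}$. It remains to prove $W\lesssim\gamma$.

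Evaluating (2.2) at the midpoint of the edge $x=0$ gives $b_2^{-2}=O(\eta^4)$. Hence $N^{-2}=(x-\ell/2)^2+O(\eta^4)$. The linear form $\langle v_3,\cdot\rangle$ is therefore proportional to
$$\phi=x-\eta^2\psi,\qquad \psi=\psi_1\mu_1+\psi_3\mu_3,\qquad\psi_1\asymp\psi_3\asymp1 .$$

Take a direction of unit Hessian norm, that is,
$$\sum\dot N_{ij}^2/h_{ij}+2\sum\dot b_j^2/b_j^3=1 .$$
Then $\dot N_{i3}$, $\dot b_1$ and $\dot b_3$ are $O(\eta^{-3/2})$. So $\langle\dot N,\cdot\rangle$ is $O(\eta^{-7/2})$ on bounded multiples of $\phi$ and on $\psi\mu_1,\psi\mu_3$. These forms span, with bounded coefficients, all quadratic forms vanishing at the unit vector $z$ defined by $\phi(z)=\psi(z)=0$. Note that $g_2(z)\le-c$.

If $a_2>c_1\eta^{-3}$, then $\gamma\asymp b_2$. We complete the basis with $g_2$, for which $|\dot b_2|\lesssim\gamma^{3/2}$.

Otherwise $\gamma\asymp a_2$ and $g_2(v_1)\ge c$ by Lemma 2.1. Since $z\perp v_3$, this gives $|\langle z,v_2\rangle|\gtrsim1$. We complete the basis with $\langle v_2,\cdot\rangle^2$, for which $|\dot N_{22}|\lesssim\gamma^{3/2}$.

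In both cases $\|\dot N\|^2\lesssim\eta^{-7}+\gamma^3$. Consider the squared entries $\dot N_{ij}^2/(a_ia_j)$ and $\dot b_j^2/b_j^2$ of $U^{1/2}\dot MU^{1/2}$. The normalization bounds them by $\min(a_i,a_j)$ and $b_j$ respectively. For each entry, either this bound is $O(\gamma)$, or all the eigenvalues involved are $\asymp\eta^{-3}$. In the latter case the squared entry is $O(\eta^6\|\dot N\|^2)=O(\eta^{-1}+\eta^6\gamma^3)=O(\gamma)$. ∎

Let $I$ be an interval on which $t+\varepsilon$ varies by a factor $2$, with $t+\varepsilon\asymp\eta^4$. Lemma 2.6 gives $\int_IW\,dt\lesssim\eta^2$. Differentiating the optimality condition gives
$$\|\partial_t\lambda_t\|_{\lambda_t}^2=-\partial_tL_{\lambda_t}(p_B-p),$$
whose integral over $I$ is $O(\eta^{-3})$ by Lemma 2.1. By Cauchy–Schwarz, $I$ contributes $O(\eta^{-1/2})$ to $\mathcal L$. Summing over dyadic intervals gives $\mathcal L\lesssim\varepsilon^{-1/8}$, and (2.8) proves item 3. ∎

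## 3. Univariate polynomials on a segment (Proof of Theorem 1.3)

The weights are $1,\ x(1-x)$ for even $n$, and $x,\ 1-x$ for odd $n$. Put $x=\sin^2(\theta/2)$ and $\zeta=e^{i\theta}$, so that $d\omega=d\theta/2\pi$. Polynomials in $x$ become even trigonometric polynomials. Extend $L_\lambda$ by zero on odd ones.

Use $\sin(\theta/2)$ and $\cos(\theta/2)$ as the square roots of $x$ and $1-x$. Let $v(\theta)\in\mathbb R^{n+1}$ list the basis polynomials multiplied by $\sqrt{g_j}$. The entries of $e^{in\theta/2}v$ form a basis of the space $\mathbb C_n[\zeta]$ of polynomials of degree at most $n$. In this basis $L_\lambda(B)$ is the Gram matrix of $L_\lambda$, and $p[\lambda]=|M^{-1}v|^2$.

We use two published results. Here $P_+$ is the projection onto nonnegative frequencies.

**Bernstein–Szegő and Christoffel–Darboux formulas** [12, §§1.7, 2.2]. Every real functional which is positive definite on $\mathbb C_n[\zeta]$ has the form $r\mapsto\int r\,w^{-1}d\omega$ on trigonometric polynomials of degree at most $n$. The trigonometric polynomial $w>0$ has degree at most $n$ and is unique. Write $w=|h|^2$, where $h\in\mathbb C_n[\zeta]$ has no zero in the closed disc and $h(0)>0$. Put $h^*(\zeta)=\zeta^n\overline{h(1/\bar\zeta)}$. The reproducing kernel of $\mathbb C_n[\zeta]$ is
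$$K(\zeta,\zeta')=\frac{h(\zeta)\overline{h(\zeta')}-\zeta\bar\zeta'h^*(\zeta)\overline{h^*(\zeta')}}{1-\zeta\bar\zeta'} .\tag{3.1}$$

**Gonchar–Grigoryan inequality** [6]. If a rational function $\rho$ has no pole on the circle and at most $m$ poles in the disc, then $\|P_+\rho\|_\infty\le C_m\|\rho\|_\infty$ on the circle.

### 3.1. The multiplier and the Hessian (Theorem 1.3 item 1)

Fix $\kappa$ such that $E=\kappa\int B\,d\omega-I\succeq0$. Then $T=M+E$ is the Gram matrix of $L_\lambda+\kappa\omega$. Let $w$ be its Bernstein–Szegő polynomial, which is even by uniqueness. Differentiation gives
$$\dot L=-J\dot w,\qquad (J\dot w)(r)=\int\frac{r\dot w}{w^2}\,d\omega .$$
The operator $J$ is positive definite, so $w$ is a smooth local coordinate on $\mathcal D$.

**Lemma 3.1.** If $1/R\le\max p[\lambda]\le R$, then $p[\lambda]\asymp w$ pointwise, $M\asymp T$, and $\nabla^2G\asymp J^{-1}$.

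*Proof.* Since $\int p[\lambda]\,d\omega=\operatorname{tr}(M^{-2}\int B\,d\omega)$, the matrix $M^{-1}$ is bounded. Hence $M\asymp T$. The mutually inverse matrices $I+M^{-1}E$ and $I-T^{-1}E$ are bounded, and
$$M^{-1}=(I-T^{-1}E)^{-1}T^{-1}.\tag{3.2}$$
So $p[\lambda]\asymp|T^{-1}v|^2$.

Up to a unimodular factor, $T^{-1}v(\theta)$ is the coordinate vector of $K(\cdot,e^{i\theta})$. Expand the denominator of (3.1) as a geometric series and truncate at degree $n$. With $\mathbf h$ the coefficient vector of $h$, this gives
$$T^{-1}v(\theta)=\overline{h(e^{i\theta})}\,S_1(\theta)\mathbf h+h(e^{i\theta})\,S_2(\theta)\bar{\mathbf h},\tag{3.3}$$
where the matrices $S_i$ are bounded and independent of $\lambda$. Conversely $|K(0,e^{i\theta})|=h(0)|h(e^{i\theta})|$, and $h(0)\asymp\|\mathbf h\|$ because $h$ has no zero in the disc. Therefore $p[\lambda]\asymp\|\mathbf h\|^2w$. Taking maxima gives $\|\mathbf h\|\asymp1$, and so $p[\lambda]\asymp w$.

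For the Hessian, put $\rho=\dot w/w$. By (3.2),
$$\|\dot\lambda\|_\lambda^2\asymp\|T^{-1/2}\dot MT^{-1}\|_F^2=\sum_a\|\Pi(\rho f_a)\|^2 .$$
Here the $f_a$ are the polynomials given by the columns of $T^{-1}$, and $\Pi$ is the orthogonal projection onto $\mathbb C_n[\zeta]$ in $L^2(\omega/w)$. Since $\sum|f_a|^2\lesssim w$, the sum is $O(\int\rho^2d\omega)$.

For the reverse bound, $h=K(\cdot,0)/h(0)$ is a bounded combination of the $f_a$. The function $hP_+\rho$ is analytic in the disc. It has no frequency above $n$, because $h\rho=\dot w/\bar h$ has none. So it belongs to $\mathbb C_n[\zeta]$, and testing against it gives
$$\|\Pi(\rho h)\|^2\ge\int|P_+\rho|^2d\omega\ge\tfrac12\int\rho^2d\omega .$$
Thus $\|\dot\lambda\|_\lambda^2\asymp(J\dot w)(\dot w)$, which is the last claim. ∎

At the minimizer $p[\lambda]=p$, and the two matrix estimates of item 1 follow. Taking the trace gives the estimate on $\lambda$. On polynomials $r$ of unit norm, the form $\int r^2p^{-2}d\omega$ has maximum $\asymp\int p^{-2}d\omega$. Its minimum is $\asymp1$, as one sees by taking $r$ proportional to $p$. This gives the condition number.

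### 3.2. Newton iterations (Theorem 1.3 item 2)

The next inequality plays the role of self-concordance.

**Proposition 3.2.** Let $P(s)=p[\lambda+s\dot\lambda]$. Wherever $1/R\le\max P\le R$,
$$\|P''/P\|_\infty\le C\|P'/P\|_\infty^2,\qquad \|M^{-1/2}\dot MM^{-1/2}\|\le C\|P'/P\|_\infty .$$

*Proof.* Use the norm $\|r\|_w=\|r/w\|_\infty$, and let $\Psi$ be the map $w\mapsto p[\lambda]$.

First vary $w$ along a straight line, with $\|\dot w\|_w\le1$. We have $\log h=P_+\log w-\frac12\int\log w\,d\omega$. The Gonchar–Grigoryan inequality shows that the first two derivatives of $h$ are $O(|h|)$ pointwise. By (3.3), the same holds for $T^{-1}v$. In particular the derivatives of $T^{-1}$ are bounded, and by (3.2) the first two derivatives of $M^{-1}v$ are $O(|h|)$. Thus $D\Psi$ and $D^2\Psi$ are bounded for $\|\cdot\|_w$.

Now $D\Psi=\nabla^2G\,J$, so $\det D\Psi\asymp1$ by Lemma 3.1. The dimension is fixed, so the Cayley–Hamilton theorem shows that $D\Psi^{-1}$ is also bounded for $\|\cdot\|_w$. Along a straight line in $\lambda$ we obtain $\|w'\|_w\lesssim\|P'\|_w$. Since $\dot M=-\int Bw'w^{-2}d\omega$ and $M\asymp T$, the second estimate follows.

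Along this line $L''=0$. Hence $w''/w$ is the projection of $\rho=2(w'/w)^2$, in $L^2(\omega)$, onto the space of functions $r/w$ with $r$ of trigonometric degree at most $n$. Let $\Theta=\zeta h^*/h$, a Blaschke product of degree $n+1$. The orthogonal complement of this space is $\Theta H^2\oplus\overline{\Theta H^2}$: orthogonality follows from Cauchy's theorem, and the codimension is $2n+1$. Therefore
$$w''/w=\rho-2\operatorname{Re}\big(\Theta P_+(\bar\Theta\rho)\big).$$
The Gonchar–Grigoryan inequality gives $\|w''\|_w\lesssim\|w'\|_w^2$. Finally $P''=D\Psi\,w''+D^2\Psi(w',w')$. ∎

Let $P=p[\lambda]$ satisfy $P\ge p/2$ and $\max P\le4R$. Put
$$e=\|P/p-1\|_\infty,\qquad \rho=\|(p-P)/P\|_\infty\le\min(1,2e).$$
In the Newton direction, $P'(0)=p-P$. By Proposition 3.2, applied with a larger $R$, the quantity $Y(s)=\|P'(s)/P(s)\|_\infty$ satisfies $Y(s)\le\rho+C\int_0^sY^2$. So $Y\le2\rho$ and $P(s)\asymp P$ as long as $s\rho\le c$. The line stays in $\mathcal D$ there, since a bound on $P(s)$ bounds $M^{-1}$. For $\tau\rho\le c$, the new polynomial $P^+$ therefore satisfies
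$$|P^+-(1-\tau)P-\tau p|\le C\tau^2\rho^2P.\tag{3.4}$$

For $\tau\le\tau_0$ small, (3.4) gives
$$(1-2\tau)P+\tau p\le P^+\le(1-\tau/2)P+\tau p .$$
Since $\max p\le2R$, both conditions on $P$ are preserved. Moreover
$$e^+\le(1-\tau)e+C\tau^2\rho^2(1+e)\le(1-\tau+3C\tau^2)e\le(1-\tau/2)e .$$
For $\tau=1$ and small $e$, (3.4) gives $e^+\le Ce^2$.

It remains to check descent. Diagonalizing $M^{-1/2}\dot MM^{-1/2}$ gives
$$\operatorname{tr}(M+s\dot M)^{-1}=\sum_i\frac{c_i}{1+sd_i},\qquad c_i>0,\quad |d_i|\lesssim\rho .$$
So the second derivative of $G$ changes by a factor $1+O(\tau\rho)$ along the step. When $\tau\rho$ is small, the increment of $G$ is at most $(-\tau+\frac34\tau^2)\|\dot\lambda\|_\lambda^2\le0$. This proves item 2. ∎

*Proof of Corollary 1.4.* The largest multiplicity of a zero of $p$ in the variable $\theta$ is $\nu\ge2$. Hence $\int(p+\alpha)^{-k}d\omega\asymp\alpha^{1/\nu-k}$ for $k=1,2$. For small $\alpha$ we have $p+\alpha\le2p_B$, so item 2 applies from $\lambda=0$, with $e_0=O(1/\alpha)$. ∎

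## 4. Concluding remarks

The logarithmic behaviour seen in [4] holds on the segment with a suitable damping. It does not extend to Newton continuation or restarts on the triangle, whatever descent line search is used with $\tau\le1$. We end with two consequences and the limits of the results.

- **The worst exponent.** Formula (2.8) holds for any fixed $\mathbb K$ and $n$ with linearly independent matrices $B(\mathbf x_r)$. If $p$ is bounded and $p-\varepsilon p_B$ is a weighted SOS, then $G_t(\lambda_t)\le G_t(0)$ gives $W\le\|M\|\lesssim(t+\varepsilon)^{-1}$. The last computation of Section 2.4 then gives $\mathcal L\lesssim\varepsilon^{-1/2}$. So for such data the worst exponent of continuation lies between $1/8$ and $1/2$.

- **Normalization.** It cannot be dropped for the modified Newton method of [4]. Take $n=1$, the points $0,1$, and a constant polynomial $p=Z\ge8$. The iterates from $\lambda=0$ have $M=mI$. While $m\ge1/2$, the coefficient of $\nabla G\otimes\nabla G$ prescribed in [4] is at least $1/3$, and each step decreases $m$ by at most $3/Z$. At least $Z/6$ steps are needed to approach the solution $m=Z^{-1/2}$.

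- **Open cases.** Theorem 1.2 does not cover a single run on $G_0$ from $\lambda=0$ without continuation, and its constants are not estimated. Theorem 1.3 concerns a small damping followed by full steps, not the adaptive rule of [4]. Its constants depend on the degree.
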